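# The price of random features in ensemble Gaussian process Thompson sampling on finite domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling with an ensemble of $M$ Gaussian processes (EGP-TS) is implemented with $D$ random features per kernel, whereas its regret analyses assume exact Gaussian processes. This paper asks how far those guarantees extend to the implemented algorithm. The setting has a finite domain, fixed hyperparameters, uniform prior weights, unit noise variance, and $T\ge M$ evaluations. Let $\gamma_T$ be the maximum information gain and $\Gamma_T=M\gamma_{\lceil T/M\rceil}$. We show that exact EGP-TS has Bayesian regret $\tilde O(\sqrt{T\Gamma_T})$, and that $D\ge T$ features, drawn once, multiply this bound by $\tilde O(\sqrt{1+T\gamma_T/D})$. This factor is attained, up to logarithms, by polynomially large dictionaries constructed for the given $T$ and $D$. Thus the worst-case number of features needed to retain the bound has polynomial order $T\gamma_T$, which exceeds the number of evaluations. Even two kernels can require order $T\sqrt{\gamma_T}$ features when $\gamma_T\approx T^c$ with $c<2/3$. The lower bounds persist if the features are redrawn on any fixed schedule.

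**Index Terms.** Bayesian optimization, Gaussian processes, random features, Thompson sampling, regret lower bounds

## 1 Introduction

Bayesian optimization (BO) with a Gaussian process (GP) requires a kernel, and the right one is rarely known. Lu, Polyzos, Li and Giannakis [1] let the data choose it. Their algorithm, EGP-TS, weights $M$ kernels by marginal likelihood, draws one of them, draws a function from its posterior, and queries the maximizer of that function. They state a Bayesian regret bound of $\tilde O(\sqrt{MT\gamma_T})$ over $T$ evaluations, where $\gamma_T$ is the maximum information gain (MIG).

Algorithm 1 of [1] replaces each kernel by $D$ random features (RFs) [2], and propagates both the posteriors and the weights in the RF models. The analysis does not account for this step. For the weights it is a delicate one. Small errors in many directions add up in a log marginal likelihood, and a deficit of a few multiples of $\log T$ removes a kernel from the run. The ensemble may then select the kernel that is easiest to approximate instead of the one that generated the objective. The present work measures the regret caused by this effect.

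### 1.1 Related works

**Regret of Thompson sampling (TS) with a mixture prior.** The argument of [1] adapts that of Hong et al. [3], which builds on Russo and Van Roy [4]. Sandberg and Haghir Chehreghani identified gaps in it [5]. For finite domains they proved the bound $\tilde O(\sqrt{T\bar\gamma_T}+M\sqrt T)$ [6]. Under uniform weights, $\bar\gamma_T$ sums concave majorants of the individual MIGs at $T/M$, so it is the counterpart of our $\Gamma_T$. These results assume exact inference. Simchowitz et al. [7] treat misspecified priors that are close in total variation. An RF prior, however, can be singular with respect to the true one.

**RFs and the marginal likelihood.** Potapczynski et al. [8] showed that RFs bias both terms of the log marginal likelihood, and thereby the fitted hyperparameters. This is the closest precedent for our mechanism, although it concerns a fixed data set and not regret. For $T$ fixed inputs, Stephenson et al. [9] proved that $\tilde O(T^2)$ features make the two laws of the observations close in total variation. Daskalakis et al. [10] bound the Kullback–Leibler (KL) divergence for the Gaussian kernel with modified features. Avron et al. [11] study spectral approximation of the kernel matrix.

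**Approximate TS for a single GP.** RF posteriors can underestimate the variance [12]. Regret guarantees exist for quadrature features [13] and sparse GPs [14]. These works involve no model weights, and we know of no earlier regret bound for the RF-based ensemble.

### 1.2 Contributions

All results hold in the finite-domain setting of Assumption 1 below.

- **c1)** For $D\ge T$ features drawn once, EGP-TS has regret $\tilde O(\sqrt{T\Gamma_T(1+T\gamma_T/D)})$ (Theorem 2).
- **c2)** This bound is attained up to logarithms for a range of polynomially large $M$. For every $c\in(0,1)$, the exponent in the sufficient condition $D\ge T^{1+c}$ for dictionaries with $\gamma_T=\tilde O(T^c)$ cannot be lowered (Theorem 3, Corollary 1).
- **c3)** With two kernels and $c<2/3$, the rate $\tilde O(\sqrt{MT^{1+c}})$ of [1] requires $D\ge T^{1+c/2-o(1)}$ in the worst case (Corollary 2).
- **c4)** The upper bound rests on showing that $\tilde O(T\gamma_T)$ features make the RF prior indistinguishable from the GP prior, even by adaptive queries that know the features (Theorem 1).

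**Relation with [1].** Theorem 1 of [1] concerns exact GPs on a convex domain, and we do not contradict it. We show that its finite-domain form holds for exact GPs, with $\Gamma_T$ in place of $M\gamma_T$ and without the term $M\sqrt T$ of [6]. We also show that this form can fail for the RF implementation with polynomially more features than evaluations.

**Notation.** $C$ is a positive absolute constant that may change from line to line. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell:=\log(T|\mathcal X|)$. For a list $X$ of points, with repetitions allowed, $\mathbf K_X$ is the kernel matrix and $\varphi(X)$ is the vector of values of a function $\varphi$.

## 2 Preliminaries

**Assumption 1.** *The domain $\mathcal X\subset\mathbb R^d$ is finite, $T\ge3$, and $M\le T$. The kernels are*
$$\kappa^m(x,x')=\alpha_m\int\cos\big(v^\top(x-x')\big)\,\nu^m(dv),\qquad m=1,\dots,M,$$
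*with $\alpha_m\in(0,1]$ and probability measures $\nu^m$. The index $m_*$ is uniform and $f\sim\mathcal{GP}(0,\kappa^{m_*})$. A query $x_t$ returns $y_t=f(x_t)+\epsilon_t$ with independent $\mathcal N(0,1)$ noise.*

Write $\mathcal D_t=\{(x_s,y_s)\}_{s\le t}$ and
$$R_T:=\sum_{t\le T}\big(\max f-f(x_t)\big),\qquad \mathcal{BR}(T):=\mathbb E R_T .$$
The expectation includes the features. We add one to the usual MIG and set
$$\gamma_t:=1+\max_m\max_{|X|=t}\tfrac12\log\det(\mathbf I+\mathbf K^m_X),\qquad \Gamma_T:=M\gamma_{\lceil T/M\rceil}.$$
Subadditivity gives $\max\{M,\gamma_T\}\le\Gamma_T\le M\gamma_T$.

## 3 RF-based EGP-TS and its marginal likelihoods

For each $m$, draw $v^m_1,\dots,v^m_D$ independently from $\nu^m$. The sine and cosine features at these frequencies define the kernel
$$\hat\kappa^m(x,x')=\frac{\alpha_m}{D}\sum_{i\le D}\cos\big(v_i^{m\top}(x-x')\big).$$
Let $p^m$ and $\hat p^m$ be the marginal likelihoods under $\kappa^m$ and $\hat\kappa^m$. At slot $t$, RF-based EGP-TS proceeds as follows.

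1. Draw $m_t=m$ with probability proportional to $\hat p^m(\mathcal D_{t-1})$.
2. Draw $\tilde f_t$ from the posterior of $\mathcal{GP}(0,\hat\kappa^{m_t})$.
3. Query a maximizer $x_t$ of $\tilde f_t$, with any tie-breaking rule.

This is the sequential algorithm of [1] without the initial design and hyperparameter fitting, which its analysis also omits. *Exact* EGP-TS uses $\kappa^m$ in place of $\hat\kappa^m$. Under a *redraw schedule*, fresh features are drawn at prescribed slots, and the weights and posteriors are recomputed from all the data, as in the reinitialization step of [1].

The first result bounds the likelihood that the true kernel loses to its features.

**Theorem 1.** *Let Assumption 1 hold and let $D\ge T$. With probability at least $1-T^{-10}$ over the features, the following holds for every $m$, every $N\le2T$, and every sequential query rule, which may depend on the features. If $f\sim\mathcal{GP}(0,\kappa^m)$, then with probability at least $1-T^{-10}$,*
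$$\log\frac{p^m(\mathcal D_N)}{\hat p^m(\mathcal D_N)}\le C\ell^3\left(\sqrt{\frac{N\gamma_T}{D}}+\frac{N\gamma_T}{D}\right).\tag{1}$$

The total variation distance between the two laws of $\mathcal D_N$ equals $\mathbb E(1-\hat p^m/p^m)_+$. It is therefore at most the right side of (1) plus $T^{-10}$.

## 4 Bayesian regret analysis

The algorithm samples from the wrong posterior, so the usual probability matching argument does not apply. Both of our bounds use the following substitute.

Condition on all features. Let $\mathcal H_t$ record $(m_s,\tilde f_s,x_s,y_s)_{s\le t}$. Let $P^m$ and $Q^m$ be the laws of the run of the same RF-based algorithm when $f\sim\mathcal{GP}(0,\kappa^m)$ and $f\sim\mathcal{GP}(0,\hat\kappa^m)$, respectively. Under a redraw schedule, $\hat\kappa^m$ is the kernel in force at the slot being considered.

**Lemma 1 (Change of measure).** *Let $P$ be the law of the run under any GP prior, with marginal likelihood $p$. Put $\Lambda^m_t:=\hat p^m(\mathcal D_{t-1})/p(\mathcal D_{t-1})$. For every measurable $G$ and every $H$,*
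$$P\Big(m_t=m,\ (\mathcal H_{t-1},\tilde f_t)\in G,\ \max_j\Lambda^j_t\ge e^{-H}\Big)\le e^H\,Q^m\big((\mathcal H_{t-1},f)\in G\big).$$

*Proof.* The algorithm's own randomization is the same under both laws, so $\Lambda_t^m$ is the density of $Q^m$ with respect to $P$ on $\mathcal H_{t-1}$. When $\max_j\Lambda_t^j\ge e^{-H}$, model $m$ is drawn with probability at most $e^H\Lambda^m_t$. Given that it is drawn, $\tilde f_t$ has the conditional law of $f$ under $Q^m$. Integrate over $\mathcal H_{t-1}$. ∎

**Theorem 2 (Upper bound).** *Under Assumption 1, exact EGP-TS satisfies $\mathcal{BR}(T)\le C\ell\sqrt{T\Gamma_T}$. RF-based EGP-TS with $D\ge T$ features drawn once satisfies*
$$\mathcal{BR}(T)\le C\ell^5\sqrt{T\,\Gamma_T\Big(1+\frac{T\gamma_T}{D}\Big)}.$$

**Proof sketch.** For about $D/\gamma_T$ slots, Theorem 1 lets us treat the RF prior as correct. Later samples must still fit the average of those early observations. This keeps the regret per slot near the level already reached. See Sec. 6.2.

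The next theorem shows that progress can really stop at that point.

**Theorem 3 (Lower bound).** *Let $T$ exceed an absolute constant and put $\lambda=\log T$. Let $M\ge2$ and $D$ be integers, and let $k,n$ be powers of two, with*
$$\lambda^{24}\le k\le n,\qquad \lambda^3n\max\{n,Mk\}\le D\le \frac{nT}{4\lambda^8}.\tag{2}$$
*There is an instance satisfying Assumption 1, with $|\mathcal X|=nMk$ and*
$$\gamma_t\le C\big(k\lambda+\min\{n\lambda,\ tn^2/D\}\big)\qquad(t\le T),\tag{3}$$
*on which RF-based EGP-TS, with or without a redraw schedule, has*
$$\mathcal{BR}(T)\ge\lambda^{-6}\,T\sqrt{\frac{Mn\sqrt k}{D}}.\tag{4}$$
*Moreover, given $m_*\ne M$, with probability $1-o(1)$ the true kernel is not drawn at any slot $t$ with $\lceil\lambda^8D/n\rceil<t\le T$.*

**Proof sketch.** All kernels share an $n$-dimensional component. Kernels $m<M$ generate it from frequencies of small total mass, which their features represent with small errors. Kernel $M$ generates it from frequencies of large mass and is represented much more accurately. After about $D/n$ slots the accumulated errors eliminate the kernels $m<M$. Each of them also predicts variation on its own block of $k$ inputs, but TS has sampled that block too thinly to confirm it. See Sec. 6.3.

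**Corollary 1 (Sharpness).** *Fix $0<h\le c$ and $c+h\le b<1-h$. Let $D=\lceil T^{1+c-h}\rceil$ and $M=\lceil T^b\rceil$. For large $T$ there is an instance with $|\mathcal X|\le T^2$, $\gamma_T=\tilde O(T^c)$ and $\Gamma_T=\tilde O(T^b)$ on which exact EGP-TS has regret $\tilde O(T^{(1+b)/2})$, while features drawn once give regret $\tilde\Theta(T^{(1+b+h)/2})$.*

*Proof.* Take $n\asymp T^c$ and $k\asymp\lambda^{24}$. Then (2) holds, and (3) gives $\Gamma_T=\tilde O(T^b+T^{c+h})$. Apply Theorems 2 and 3. ∎

Every $c\in(0,1)$ admits arbitrarily small $h$, which proves c2. As an example, $(c,h,b)=(0.4,0.25,0.7)$ uses $T^{1.15}$ features and raises the regret exponent from at most $0.85$ to $0.975$.

**Corollary 2 (Two kernels).** *Fix $0<c<2/3$ and $2c<s<1+c/2$, and let $D=\lceil T^s\rceil$. For large $T$ there is an instance with $M=2$, $|\mathcal X|\le T^2$ and $\gamma_T=\tilde O(T^c)$ on which RF-based EGP-TS has*
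$$\mathcal{BR}(T)=\tilde\Omega\big(\sqrt{T^{1+c}}\cdot T^{(1+c/2-s)/2}\big).$$

*Proof.* Take $k=n\asymp T^c$ in Theorem 3. ∎

**Remark 1 (Spectral approximation does not suffice).** Step 0 of Sec. 6.3 shows that in these instances, with high probability, $(1-o(1))\kappa^m\preceq\hat\kappa^m\preceq(1+o(1))\kappa^m$ for every $m$. The criterion of [11] is therefore met at every regularization level, yet the weights fail.

## 5 Conclusions

On finite domains and for $D\ge T$ features drawn once, the regret bound of EGP-TS grows by the factor $\sqrt{1+T\gamma_T/D}$ up to logarithms, and large dictionaries attain this factor. A worst-case guarantee thus needs an RF model with many more parameters than observations.

The hard dictionaries are built for the given $T$ and $D$, and no lower bound is claimed for Gaussian or Matérn kernels. For a constant number of kernels and $c<2/3$, the critical $D$ lies between $T^{1+c/2}$ and $T^{1+c}$. We have not determined it.

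## 6 Proofs

We use four standard facts.

- **(F1)** If $a_t$ is predictable and $\xi_t$ is conditionally standard normal, then $\Pr(|\sum a_t\xi_t|\ge s,\ \sum a_t^2\le v)\le2e^{-s^2/(2v)}$.
- **(F2)** Let $S$ be a sum of adapted indicators and $V$ the sum of their conditional probabilities. Then $\Pr(S\ge s,V\le s/6)\le2^{-s}$ and $\Pr(S\le s/2,V\ge s)\le e^{-s/8}$. Both follow from the supermartingale $\exp(\theta S-(e^\theta-1)V)$.
- **(F3)** (Bernstein's inequality [15].) Let $Y$ be a Euclidean random vector with $\|Y\|\le b$ and $\mathbb E\|Y\|^2\le v$. With probability at least $1-2e^{-s}$, the average of $D$ independent copies is within $C(\sqrt{vs/D}+bs/D)$ of $\mathbb EY$. For $Y\in[0,b]$, the average is then at most $C(\mathbb EY+bs/D)$.
- **(F4)** ([16].) For a kernel with variances at most one, the successive posterior variances along a list $X$ sum to at most $\frac32\log\det(\mathbf I+\mathbf K_X)$.

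### 6.1 Proof of Theorem 1

Drop the index $m$ and put $E_x:=\hat\kappa(x,\cdot)-\kappa(x,\cdot)$. The next lemma is proved in Sec. 6.1.1.

**Lemma 2.** *Let $D\ge T$. With probability at least $1-T^{-10}$ the features are* regular*, meaning that the following hold for all $m$, all $\tau\le T$ and all $x\in\mathcal X$.*

*(a) Every list $X$ of at most $2\tau$ points satisfies $E_x(X)^\top(\mathbf K_X+\mathbf I)^{-1}E_x(X)\le C\ell^2\gamma_\tau/D$.*

*(b) There is a list $S$ of $\tau$ points, depending only on $\kappa$ and $\tau$, with the following property. The $\kappa$-posterior mean $\bar f$ computed from noisy evaluations at $S$ satisfies $\mathbb E(f(x)-\bar f(x))^2\le C\ell\gamma_\tau/\tau$, both for $f\sim\mathcal{GP}(0,\kappa)$ and for $f\sim\mathcal{GP}(0,\hat\kappa)$.*

*(c) The MIG of $\hat\kappa$ over $\tau$ evaluations is at most $C\ell\gamma_\tau$.*

Fix regular features, and let $\beta^2=C\ell^2\gamma_T/D$ be the bound in (a) for $\tau=T$. Let $X=(x_1,\dots,x_N)$ and take the Cholesky factorization $\mathbf K_X+\mathbf I=\mathbf L\mathbf L^\top$. Define
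$$\boldsymbol\xi=\mathbf L^{-1}\mathbf y,\qquad \rho_t(\varphi)=[\mathbf L^{-1}\varphi(X)]_t,\qquad \mathbf A=\mathbf L^{-1}(\hat{\mathbf K}_X-\mathbf K_X)\mathbf L^{-\top}.$$
The linear functional $\rho_t$ and the entries $A_{ts}$ with $s\le t$ are determined by $x_1,\dots,x_t$. The innovation $\xi_t$ is standard normal given the past and $x_t$. Since $\|\mathbf L^{-1}\|\le1$, and by (a), every sample path satisfies
$$\sum_t\rho_t(\varphi)^2\le\sum_t\varphi(x_t)^2\ \text{ for all }\varphi,\qquad \sum_t\rho_t(E_x)^2\le\beta^2.\tag{5}$$

For an interval $I$ of slots, put $W_I(x)=\sum_{s\in I}\rho_s(E_x)\xi_s$. Apply (F1) with $v=j\beta^2/N$ for $j=1,\dots,N$. With probability at least $1-T^{-11}$, for all $I$ and $x$,
$$W_I(x)^2\le C\ell\Big(\sum_{s\in I}\rho_s(E_x)^2+\beta^2/N\Big).$$
By (5), every family $\mathcal I$ of disjoint intervals then satisfies
$$\sum_{I\in\mathcal I}W_I(x)^2\le C\ell\beta^2.\tag{6}$$

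Use $\log\det(\mathbf I+\mathbf A)\le\operatorname{tr}\mathbf A$ and $(\mathbf I+\mathbf A)^{-1}=\mathbf I-\mathbf A+\mathbf A(\mathbf I+\mathbf A)^{-1}\mathbf A$. With $b_t=\sum_{s<t}A_{ts}\xi_s$, these give
$$2\log\frac p{\hat p}\le(\mathbf A\boldsymbol\xi)^\top(\mathbf I+\mathbf A)^{-1}\mathbf A\boldsymbol\xi-2\sum_tb_t\xi_t-\sum_tA_{tt}(\xi_t^2-1).$$

*First term.* Since $\mathbf A\boldsymbol\xi=\mathbf L^{-1}W_{[1,N]}(X)$, this term equals $W_{[1,N]}(X)^\top(\hat{\mathbf K}_X+\mathbf I)^{-1}W_{[1,N]}(X)$. By (6) it is at most $C\ell N\beta^2$.

*Second term.* We have $b_t=\rho_t(W_{[1,t-1]})$. As in the Rademacher–Menshov argument, split $[1,t-1]$ into at most $C\ell$ dyadic intervals. The dyadic intervals form at most $C\ell$ families of disjoint intervals. Hence (5) and (6) give
$$\sum_tb_t^2\le C\ell\sum_{I\text{ dyadic}}\sum_t\rho_t(W_I)^2\le C\ell\sum_t\sum_{I\text{ dyadic}}W_I(x_t)^2\le C\ell^3N\beta^2.$$
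By (F1), the second term is at most $C\ell^2\sqrt N\beta$ outside a further event of probability $T^{-11}$.

*Third term.* By (5), $\sum_tA_{tt}^2\le\|\mathbf L^{-1}(\hat{\mathbf K}_X-\mathbf K_X)\|_F^2\le N\beta^2$. Apply $\mathbb Ee^{u(\xi^2-1)}\le e^{2u^2}$, valid for $|u|\le1/4$, conditionally with $u=-A_{tt}/(4\sqrt N\beta)$. Markov's inequality bounds the third term by $C\ell\sqrt N\beta$ outside an event of probability $T^{-11}$.

Adding the three bounds proves (1). ∎

#### 6.1.1 Proof of Lemma 2

Write $\gamma=\gamma_\tau$. Choose $S$ by repeatedly taking a point of largest posterior variance, as in [17]. Posterior variances decrease, so by (F4) the final variance is at most $3\gamma/\tau$ everywhere. Define
$$\mathbf a(x)=(\mathbf K_S+\mathbf I)^{-1}\kappa(S,x),\qquad (J\varphi)(x)=\mathbf a(x)^\top\varphi(S).$$
For $\phi_v(x)=\sqrt\alpha\,e^{iv^\top x}$, put $r_v=\phi_v-J\phi_v$ and $\psi_v=(\mathbf K_S+\mathbf I)^{-1/2}\phi_v(S)$. Under $\kappa$, the mean squared error of $\bar f(x)$ is
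$$\mathbb E_v|r_v(x)|^2+\|\mathbf a(x)\|^2\le3\gamma/\tau.\tag{7}$$
Consequently $|r_v(x)|\le1+\sqrt\tau\|\mathbf a(x)\|\le3\sqrt\gamma$. Also $\|\psi_v\|^2\le\tau$, and
$$\mathbb E_v\|\psi_v\|^2=\operatorname{tr}\big(\mathbf K_S(\mathbf K_S+\mathbf I)^{-1}\big)\le2\gamma.$$
We apply (F3) with $s=C\ell$, use $D\ge\tau$, and take a union bound over $m,\tau,x,x'$.

(a) The quantities $(E_x-JE_x)(x')$ and $(\mathbf K_S+\mathbf I)^{-1/2}E_x(S)$ are the centered sample averages of $\operatorname{Re}[\overline{\phi_v(x)}r_v(x')]$ and $\operatorname{Re}[\overline{\phi_v(x)}\psi_v]$. The norm of the second dominates the reproducing kernel Hilbert space norm $\|JE_x\|_\kappa$. Thus
$$\|E_x-JE_x\|_\infty\le C\ell\sqrt{\gamma/(\tau D)},\qquad \|JE_x\|_\kappa\le C\ell\sqrt{\gamma/D}.$$
The quadratic form in (a) equals $\min_\varphi\{\|\varphi\|_\kappa^2+\|E_x(X)-\varphi(X)\|^2\}$. Take $\varphi=JE_x$.

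(b) Under $\hat\kappa$, the expectation over $v$ in (7) becomes a sample average. By (F3) this average is at most $C\ell\gamma/\tau$.

(c) By the chain rule, the information from any $\tau$ evaluations is at most $\frac12\log\det(\mathbf I+\hat{\mathbf K}_S)$ plus $\tau/2$ times the largest $\hat\kappa$-posterior variance after $S$. The second part is at most $C\ell\gamma$ by (b). For the first,
$$\log\det(\mathbf I+\hat{\mathbf K}_S)\le\log\det(\mathbf I+\mathbf K_S)+\operatorname{tr}\big((\mathbf I+\mathbf K_S)^{-1}\hat{\mathbf K}_S\big).$$
The trace is the sample average of $\|\psi_v\|^2$, which is at most $C\ell\gamma$. ∎

### 6.2 Proof of Theorem 2

The next lemma, proved in Sec. 6.2.1, controls the optimism of the samples. Summing prediction errors model by model is the idea of [3]. We use Lemma 1 to handle each model's last selection, which is one of the steps questioned in [5].

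**Lemma 3.** *Fix regular features. In Lemma 1, let the prior be centered with variances at most one. Suppose that $H\ge\ell$ and $P(\min_{t\le T}\max_j\Lambda_t^j<e^{-H})\le T^{-9}$. Then for each fixed interval $I\subset[1,T]$, with probability at least $1-CT^{-9}$,*
$$\sum_{t\in I}\big(\tilde f_t(x_t)-f(x_t)\big)\le C\sqrt{|I|\,(\ell^2\Gamma_T+MH)}.$$

Each sum whose expectation is taken below has second moment at most $CT^2\ell$. By Cauchy–Schwarz, events of probability $CT^{-9}$ contribute at most $C\sqrt\ell$. In particular, we may fix regular features.

Put $\eta=T\gamma_T/D$, so that $\eta\le\Gamma_T$. Let
$$\tau=\min\big\{T,\ \lfloor D/(C_0\ell^6\gamma_T)\rfloor\big\},$$
with $C_0$ so large that the right side of (1) is at most one for $N=2\tau$. If $\tau=0$, the claim follows from $\mathcal{BR}(T)\le CT\sqrt\ell$. Otherwise $T/\tau\le C\ell^6(1+\eta)$.

**Step 1: the well-specified problem.** Under $Q=\frac1M\sum_mQ^m$ the algorithm samples from the true posterior, so $\tilde f_t$ has the same law as $f$ [4]. Lemma 3 applies to each $P=Q^m$ with $H=\ell$, because then $\Lambda_t^m=1$. Therefore
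$$\mathbb E_QR_\tau=\mathbb E_Q\sum_{t\le\tau}\big(\tilde f_t(x_t)-f(x_t)\big)\le C\ell\sqrt{\tau\Gamma_T}.\tag{8}$$
Lemma 3 uses only part (c) of regularity, which the exact kernels satisfy. The same argument with $\tau=T$ thus proves the bound for exact EGP-TS.

**Step 2: the first $\tau$ slots.** Fix $m$. In an auxiliary experiment, follow the first $\tau$ slots by evaluations at the list $S$ of Lemma 2(b). Define
$$\bar R=\sum_{t\le\tau}\big(\max\bar f-\bar f(x_t)\big).$$
This is a nonnegative function of the $2\tau$ observations and their inputs. Under both $P^m$ and $Q^m$, the process $f-\bar f$ is centered Gaussian, so
$$\mathbb E|R_\tau-\bar R|\le2\tau\,\mathbb E\|f-\bar f\|_\infty\le C\ell\sqrt{\tau\gamma_T}.$$
Theorem 1 gives $\mathbb E_{P^m}\bar R\le e\,\mathbb E_{Q^m}\bar R+C\sqrt\ell$. Averaging over $m$ and using (8) yields $\mathbb ER_\tau\le C\ell\sqrt{\tau\Gamma_T}$.

**Step 3: the remaining slots.** By Theorem 1, each $P^m$ satisfies the hypothesis of Lemma 3 with $H=C\ell^3(1+\eta)$. Under every $Q^j$, the sum $\sum_{s\le\tau}(y_s-f(x_s))$ is $\mathcal N(0,\tau)$. Apply Lemma 1 to its upper tail, and also bound the actual noise sum. With probability at least $1-CT^{-9}$, for all $t>\tau$,
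$$\tilde f_t(x_t)\ge\frac1\tau\sum_{s\le\tau}\tilde f_t(x_s)\ge\frac1\tau\sum_{s\le\tau}y_s-C\sqrt{\frac H\tau}\ge\max f-\frac{R_\tau}\tau-C\sqrt{\frac H\tau}.$$
Lemma 3 on $(\tau,T]$ now gives
$$R_T\le\frac T\tau R_\tau+CT\sqrt{H/\tau}+C\sqrt{T(\ell^2\Gamma_T+MH)}.$$
Take expectations. Use Step 2 for the first term, $H\le C\ell^3\Gamma_T$ for the second, and $M\le\Gamma_T$ for the third. Since $T/\tau\le C\ell^6(1+\eta)$, each term is at most $C\ell^5\sqrt{T\Gamma_T(1+\eta)}$. ∎

#### 6.2.1 Proof of Lemma 3

Let $\mu^m_t$ and $\sigma^m_t$ be the RF posterior mean and standard deviation. With probability at least $1-CT^{-9}$, we have $\sum_{t\in I}\epsilon_t\le C\sqrt{\ell|I|}$ and, for all $t$,
$$|y_t|\le C\sqrt\ell,\qquad \tilde f_t(x_t)\le\mu_{t-1}^{m_t}(x_t)+C\sqrt\ell\,\sigma_{t-1}^{m_t}(x_t).$$
Partition the slots into at most $2M$ groups, each with a single value of $m_t$ and at most $\lceil T/M\rceil$ slots. Ignoring data outside a group only increases variances. So (F4) and Lemma 2(c) give $\sum_t\sigma^{m_t}_{t-1}(x_t)^2\le C\ell\Gamma_T$. The standard deviations therefore contribute at most $C\ell\sqrt{|I|\Gamma_T}$.

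It remains to bound $\sum_{t\in I}(\mu^{m_t}_{t-1}(x_t)-y_t)$. Fix $m$ and $t$, and let $I_t^m=\{s\in I:s<t,\ m_s=m\}$. Under $Q^m$, outside an event of probability $e^{-H}T^{-11}$,
$$\sum_{s\in I_t^m}\big(\mu^m_{s-1}(x_s)-y_s\big)\le C\sqrt{H|I_t^m|},\qquad \|\mu^m_{t-1}\|_\infty\le C\sqrt H.\tag{9}$$
The first inequality is (F1) with a union bound over $|I^m_t|$, since the summands are conditionally centered Gaussians of variance at most two. For the second, $\mu^m_{t-1}(x)$ is a conditional expectation of $f(x)$, so it is 1-sub-Gaussian by Jensen's inequality.

By Lemma 1, with $P$-probability at least $1-CT^{-9}$, (9) holds for $m=m_t$ at every slot simultaneously. Suppose model $m$ is drawn $n_m\ge1$ times in $I$. Apply (9) at the last of these slots. The first inequality bounds the earlier terms, and the second bounds the last term. So model $m$ contributes at most $C\sqrt{Hn_m}$. Finally, $\sum_m\sqrt{n_m}\le\sqrt{M|I|}$. ∎

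### 6.3 Proof of Theorem 3

A probability is *negligible* if it is at most $T^Ce^{-\lambda^2/C}$. All $o(1)$ terms are uniform over (2). Set
$$\tau=\Big\lceil\frac{\lambda^8D}n\Big\rceil,\quad \delta^2=\frac n{\lambda^4\tau},\quad r=\Big\lceil\frac\tau{\lambda n}\Big\rceil,\quad q=\Big\lceil\frac{\lambda^2\tau}{Mk}\Big\rceil,\quad \Delta^2=\frac1{\lambda q\sqrt k}.$$
By (2), $\lambda^{11}\max\{n,Mk\}\le\tau\le T/2$. Hence $\delta^2\le\lambda^{-15}$, $\Delta\le\lambda^{-13}$, and $D\le T^2$.

Call a Gaussian vector $Y$ *$\sigma$-flat* if
$$\|\mathbb EY\|_\infty\le\sigma\lambda^{-1/2},\qquad \|\operatorname{Cov}Y-\sigma^2\mathbf I\|\le\sigma^2\lambda^{-3}.$$
The next lemma is proved in Sec. 6.3.1.

**Lemma 4.** *Let $Y\in\mathbb R^N$ be $\sigma$-flat, with $\lambda^{24}\le N\le T$. Each coordinate is the largest with probability between $1/(CN)$ and $C/N$. The event $\max Y<\sigma/2$ is negligible.*

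**The instance.** Partition $d=n+Mk$ coordinates into a block $U$ of size $n$ and blocks $Z_1,\dots,Z_M$ of size $k$. Let $\mathcal X$ consist of the vectors $\mathbf e_u+\mathbf e_z$ with $u\in U$ and $z\in\bigcup_mZ_m$, written $(u,z)$. Thus the input is a pair of one-hot encoded categorical variables.

For a block $B$, let $\mathbf h_1=\mathbf 1,\mathbf h_2,\dots,\mathbf h_{|B|}$ be the rows of a Hadamard matrix on $B$, padded with zeros. Let $\mathrm{Had}(B,\omega)$ be the uniform law on $\{\pm\omega\mathbf h_j\}_j$. Take $\alpha_m=1$ and
$$\nu^m=\delta^2\,\mathrm{Had}(U,\pi/2)+(1-\delta^2)\,\mathrm{Had}(Z_m,\omega_m)\qquad(m<M),$$
$$\nu^M=\tfrac12\,\mathrm{Had}(U,\omega')+\tfrac12\,\mathrm{Had}(Z_M,\omega_M).$$
The angles in $(0,\pi/2)$ are defined by
$$(1-\delta^2)\sin^2\omega_m=\Delta^2\ \ (m<M),\qquad \tfrac12\sin^2\omega'=\delta^2,\qquad \tfrac12\sin^2\omega_M=T^{-2}.$$
Put $\Delta_m=\Delta$ for $m<M$ and $\Delta_M=1/T$. Then $1-\cos\omega_m\le\sin^2\omega_m\le2\Delta_m^2$.

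Masses $w_j$ on the pairs $\pm\omega\mathbf h_j$ contribute to $f$ the process
$$\sum_j\sqrt{w_j}\big(\theta_j\cos(\omega\mathbf h_j^\top x)+\theta_j'\sin(\omega\mathbf h_j^\top x)\big),$$
with independent standard normal coefficients. If $x$ has its one in $B$, then $\mathbf h_j^\top x=\pm1$ for all $j$. Otherwise all these products vanish. The cosines thus combine into a single Gaussian variable. The sines give an independent vector on $B$ with covariance $\sin^2\omega\sum_jw_j\mathbf h_j\mathbf h_j^\top$. So under both $\kappa^m$ and $\hat\kappa^m$,
$$f(u,z)=a'+a+g(u)+\mathbb 1\{z\in Z_m\}\big(\zeta(z)-(1-\cos\omega_m)\,a\big).\tag{10}$$
Here $a'$, $a$ and the Hadamard coordinates of $g$ and $\zeta$ are independent centered Gaussians, and $a'=0$ for $m<M$. Under the exact kernel $\kappa^m$,
$$a'+a\sim\mathcal N(0,1-\delta^2),\qquad g\sim\mathcal N(0,\delta^2\mathbf I_n),\qquad \zeta\sim\mathcal N(0,\Delta_m^2\mathbf I_k).$$

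On $\mathcal X$, each kernel is therefore $\delta^2\mathbb 1\{u=u'\}$ plus a kernel of rank at most $k+2$. For either part, $\log\det(\mathbf I+\mathbf K_X)$ is at most the trace, and at most the rank times $\log(1+t)$. Since $\delta^2\le n^2/D$, subadditivity proves (3).

Let $P^0$ be the law of the run when $f=a+g(u)$, with $a\sim\mathcal N(0,1-\delta^2)$ and $g\sim\mathcal N(0,\delta^2\mathbf I)$. It differs from $P^M$ only by the last term of (10), whose squared supremum has expectation at most $C\lambda/T^2$. Conditioning on the latent variables bounds the KL divergence on $\mathcal H_T$ by $C\lambda/T$. Hence, on $\mathcal H_T$,
$$\|P^M-P^0\|_{\rm TV}=o(1).\tag{11}$$
We first study the run under $P=P^M$, and pass to $P^m$ in Step 6.

**Step 0: the features.** The number of features on a pair $\pm\omega\mathbf h_j$ is binomial. For the block $U$ of a kernel $m<M$, its mean is $D\delta^2/n$, which lies in $[n/(2\lambda^{12}),\,n/\lambda^{12}]$. All other means are at least $D/(2n)$. A count with mean $\mu$ has relative error at most $\lambda/\sqrt\mu$, except with negligible probability. Thus, outside a negligible event, each of the at most $T$ feature draws satisfies the following.

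- (R1) All latent variances in (10) have relative error at most $2\lambda^{-5}$.
- (R2) For kernel $M$, these errors are at most $\lambda\sqrt{2n/D}$.
- (R3) For $m<M$, the relative errors $\varepsilon_j$ in the variances of the Hadamard coordinates of $g$ satisfy $\sum_{j\ge2}\varepsilon_j^2\ge\lambda^{12}/16$.

To prove (R3), replace $D$ by a Poisson number with mean $D$. The counts become independent Poisson variables with mean $\mu=D\delta^2/n\to\infty$. By the central limit theorem, each has $|\varepsilon_j|\ge1/(2\sqrt\mu)$ with probability at least $1/2$. So at least $n/4$ indices $j\ge2$ do, except with probability $e^{-n/C}$. Conditioning on the total being $D$ multiplies this probability by at most $C\sqrt D$.

We condition on features satisfying (R1)–(R3).

**Step 1: kernel $M$ keeps its likelihood.** We have
$$1+\chi^2\big(\mathcal N(0,1)\,\|\,\mathcal N(0,1+\varepsilon)\big)=\frac{1+\varepsilon}{\sqrt{1+2\varepsilon}}\le e^{\varepsilon^2}$$
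for small $|\varepsilon|$. By (R2) and (2), the squared errors of the $n+k+2$ latent variances sum to at most $6/\lambda$. Data processing gives $\mathbb E[1/\Lambda_t^M]\le1+C/\lambda$.

Also $\mathbb E\Lambda^m_t=1$ for all $m$. Markov's inequality, applied to $1/\Lambda_t^M$ and to $\Lambda_t^M+1/\Lambda_t^M-2\ge0$, gives
$$P\Big(\min_{t\le T}\Lambda^M_t<T^{-2}\Big)\le\frac2T,\qquad P\big(\Lambda^M_t<\tfrac12\big)\le\frac C\lambda.\tag{12}$$
Lemma 1 with $e^H=T^2$ now yields the following rule.

> (∗) Given, for each $t$ and $m$, an event about $(\mathcal H_{t-1},f)$ that is negligible under $Q^m$, with $P$-probability $1-o(1)$ there is no slot $t$ at which $(\mathcal H_{t-1},\tilde f_t)$ lies in the event for $m=m_t$.

**Step 2: the sampled models.** With probability $1-o(1)$, the following hold at every slot.

- (A) The maximizer $(u_t,z_t)$ of $\tilde f_t$ is unique, and $z_t\in Z_{m_t}$.
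- (B) If no $u$ has yet been queried more than $\sqrt\lambda\,\tau/n$ times, the posterior of $g$ in model $m_t$ is $\delta$-flat.
- (C) If $m_t<M$ and no $z\in Z_{m_t}$ has yet been queried more than $q$ times, the posterior of $\zeta$ in model $m_t$ is $\Delta$-flat.

By (∗), it suffices to show that failure for model $m$ is negligible under $Q^m$.

For (A), the prior of $\zeta$ is $\Delta_m$-flat. By Lemma 4, outside a negligible event we have $|a|\le\lambda$ and
$$\max\zeta-(1-\cos\omega_m)a\ge\Delta_m/2-2\lambda\Delta_m^2\ge\Delta_m/4.\tag{13}$$
Uniqueness follows because $g$ and $\zeta$ have densities.

For (B), let $\boldsymbol\Sigma$ be the prior covariance of $g$, and $\mathbf N$ the diagonal matrix of query counts. The posterior covariance is at most $\boldsymbol\Sigma$. Conditioning also on the other latent variables shows that it is at least $(\boldsymbol\Sigma^{-1}+\mathbf N)^{-1}$. Since $\delta^2\|\mathbf N\|\le\lambda^{-7/2}$, (R1) gives the covariance condition.

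The posterior mean of $g(u)$ is a $Q^m$-martingale with conditionally Gaussian increments. Their variances add up to the drop in posterior variance, which is at most $2\delta^2\lambda^{-3}$ under the hypothesis of (B). By (F1), the mean condition then fails with probability at most $2ne^{-\lambda^2/4}$.

The proof of (C) is identical, using $q\Delta^2\le\lambda^{-13}$.

We may generate $\tilde f_t$ by sampling the latent variables in (10). Then $u_t$ maximizes the sampled $g$, and if $z_t\in Z_{m_t}$, it maximizes the sampled $\zeta$. So when the relevant posterior is flat, Lemma 4 bounds the probabilities of $u_t$ and $z_t$ given $(\mathcal H_{t-1},m_t)$.

**Step 3: every $u$ is explored.** Fix $m<M$. We show that the event
$$\mathcal A_m=\{\text{by slot }\tau,\text{ every }u\text{ is queried at least }r\text{ times with }z\notin Z_m\}$$
has probability $1-o(1)$.

First count the slots $t\le\tau$ at which the posterior of $g$ in model $m_t$ is flat and $u_t=u$. By Lemma 4 and (F2), this count is below $\sqrt\lambda\,\tau/n$ for every $u$, outside a negligible event. Induction with (B) then shows that the posterior is flat at every $t\le\tau$.

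Next,
$$P(m_t\ne m\mid\mathcal H_{t-1})\ge\frac{\Lambda^M_t}{\Lambda^M_t+\Lambda^m_t}.$$
By (12) and $P(\Lambda_t^m>\sqrt\lambda)\le\lambda^{-1/2}$, the right side is at least $1/(3\sqrt\lambda)$ with probability $1-o(1)$ at each slot. By Markov's inequality, with probability $1-o(1)$ this holds at half or more of the first $\tau$ slots. Then (F2) gives at least $\tau/(12\sqrt\lambda)$ slots with $m_t\ne m$.

Over these slots, the conditional probabilities of $u_t=u$ sum to at least $\tau/(C\sqrt\lambda\,n)\ge2r$. Another application of (F2), together with (A), proves the claim.

**Step 4: kernel $m$ is eliminated.** Attach to each $u$ an independent noise sequence, used by the successive queries at $(u,z)$ with $z\notin Z_m$. Under $P^0$ and $Q^m$, let $Y_u$ be $a+g(u)$ plus the average of the first $r$ terms of that sequence. On $\mathcal A_m$, the vector $Y$ is a function of $\mathcal H_\tau$.

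The variables $\mathbf h_j^\top Y/\sqrt n$ for $j\ge2$ are independent centered Gaussians. Their variances are $\delta^2+1/r$ under $P^0$, and $\delta^2(1+\varepsilon_j)+1/r$ under $Q^m$. The variance ratios are $1+\vartheta\varepsilon_j$, where
$$\vartheta=\frac{r\delta^2}{1+r\delta^2}\ge\frac1{2\lambda^5}.$$
By (R3), the Hellinger affinity of the two laws is
$$\prod_{j\ge2}\Big(\frac{2\sqrt{1+\vartheta\varepsilon_j}}{2+\vartheta\varepsilon_j}\Big)^{1/2}\le\exp\Big(-\frac{\vartheta^2}{20}\sum_{j\ge2}\varepsilon_j^2\Big)\le e^{-\lambda^2/C}.$$
Both error probabilities of the likelihood ratio test are therefore negligible. There is one such test for each feature draw.

By Step 3 and (11), with $P$-probability $1-o(1)$ the event $\mathcal A_m$ occurs and all these tests choose $P^0$. Under $Q^m$, it is negligible that $\mathcal A_m$ occurs and the corresponding test chooses $P^0$. By (∗), with probability $1-o(1)$ we have $m_t\ne m$ for all $t>\tau$.

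**Step 5: the block $Z_m$ is sampled thinly.** Now let $m$ be uniform on $\{1,\dots,M-1\}$, independently of the run. With probability at least $1-2/\lambda$, model $m$ is drawn at most $\lambda\tau/M$ times by slot $\tau$.

For $z\in Z_m$, count the slots $t\le\tau$ at which $m_t=m$, the posterior of $\zeta$ is flat, and $z_t=z$. Their conditional probabilities then sum to at most $C\lambda\tau/(Mk)\le q/6$. By (F2), all these counts are below $q$ outside a negligible event. By induction with (A) and (C), they are the full query counts.

Let $\mathcal G_m$ be the event that (A) holds at every slot, that $m_t\ne m$ for all $t>\tau$, and that each $z\in Z_m$ is queried at most $q$ times in all. Step 4, the bound just proved, and (11) give
$$\frac1{M-1}\sum_{m<M}P^0(\mathcal G_m)=1-o(1).\tag{14}$$

**Step 6: the same happens when kernel $m$ is true.** Under both $P^0$ and $P^m$, write the observation at the $i$th query of $z\in Z_m$ as $a+g(u_t)+O_{z,i}$. The variables $a$ and $g$, all other noise, and the algorithm's randomness have the same joint law in the two cases. Together with $(O_{z,i})_{z\in Z_m,\,i\le q}$, they determine whether $\mathcal G_m$ occurs.

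Given $a$, the $k$ vectors $(O_{z,i})_{i\le q}$ are independent. Their law is $\mathcal N(0,\mathbf I_q)$ under $P^0$, and
$$\mathcal N\big(-(1-\cos\omega_m)a\mathbf 1,\ \mathbf I_q+\Delta^2\mathbf 1\mathbf 1^\top\big)$$
under $P^m$. The expected KL divergence of the latter from the former, summed over $z$, is at most
$$\frac k2\Big(q\Delta^2-\log(1+q\Delta^2)+4q\Delta^4\Big)\le3kq^2\Delta^4=\frac3{\lambda^2}.$$
By Pinsker's inequality, (14) also holds with $P^m$ in place of $P^0$. This proves the last assertion of the theorem.

Inequality (13) holds under $P^m$ as well, outside a negligible event. When it holds together with $\mathcal G_m$, every slot $t>\tau$ has $z_t\notin Z_m$, and hence regret at least $\Delta/4$. Regret is nonnegative, $\tau\le T/2$, and $\Pr(m_*\ne M)\ge1/2$. Therefore
$$\mathcal{BR}(T)\ge(1-o(1))\,\frac{T\Delta}{16}.$$
Finally, $q\le4\lambda^{10}D/(nMk)$ gives $\Delta^2\ge Mn\sqrt k/(4\lambda^{11}D)$, which proves (4). ∎

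#### 6.3.1 Proof of Lemma 4

Take $\sigma=1$. Write $Y=\sqrt{1-\lambda^{-3}}\,(V+V')$, where $V$ is standard normal and $V'$ is an independent Gaussian vector. The coordinates of $V'$ have means at most $2\lambda^{-1/2}$ in absolute value and variances at most $3\lambda^{-3}$. Thus $\|V'\|_\infty\le b:=3\lambda^{-1/2}$ outside a negligible event. The event $\max V<1$ is also negligible, which proves the second claim.

Let $V_*=\max_{i\ne1}V_i$. Up to a negligible error, the probability that $Y_1$ is the largest coordinate lies between $\Pr(V_1\ge V_*+2b)$ and $\Pr(V_1\ge V_*-2b)$. Outside an event of probability $2T^{-3}$, we have $|V_*|\le3\sqrt\lambda$. The normal hazard rate at $x$ is at most $|x|+1$, so on this range a shift by $2b$ changes the normal tail by a bounded factor. Since $\Pr(V_1\ge V_*)=1/N\ge1/T$, the first claim follows. ∎

## References

[1] Q. Lu, K. D. Polyzos, B. Li, and G. B. Giannakis, "Surrogate modeling for Bayesian optimization beyond a single Gaussian process," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2023; arXiv:2205.14090.

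[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.

[3] J. Hong, B. Kveton, M. Zaheer, M. Ghavamzadeh, and C. Boutilier, "Thompson sampling with a mixture prior," *AISTATS*, 2022.

[4] D. Russo and B. Van Roy, "Learning to optimize via posterior sampling," *Math. Oper. Res.*, vol. 39, 2014.

[5] J. Sandberg and M. Haghir Chehreghani, "Comments on 'Surrogate modeling for Bayesian optimization beyond a single Gaussian process'," arXiv:2611.37423, 2026.

[6] J. Sandberg and M. Haghir Chehreghani, "Adaptive prior selection in Gaussian process bandits with Thompson sampling," arXiv:2502.01226.

[7] M. Simchowitz et al., "Bayesian decision-making under misspecified priors with applications to meta-learning," *NeurIPS*, 2021.

[8] A. Potapczynski, L. Wu, D. Biderman, G. Pleiss, and J. P. Cunningham, "Bias-free scalable Gaussian processes via randomized truncations," *ICML*, 2021.

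[9] A. Stephenson, R. Allison, and E. Pyzer-Knapp, "Provably reliable large-scale sampling from Gaussian processes," arXiv:2211.08036, 2022.

[10] C. Daskalakis, P. Dellaportas, and A. Panos, "How good are low-rank approximations in Gaussian process regression?" arXiv:2112.06410, 2021.

[11] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees," *ICML*, 2017.

[12] Z. Wang, C. Gehring, P. Kohli, and S. Jegelka, "Batched large-scale Bayesian optimization in high-dimensional spaces," *AISTATS*, 2018.

[13] M. Mutný and A. Krause, "Efficient high dimensional Bayesian optimization with additivity and quadrature Fourier features," *NeurIPS*, 2018.

[14] S. Vakili et al., "Scalable Thompson sampling using sparse Gaussian process models," *NeurIPS*, 2021.

[15] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

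[16] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[17] T. Desautels, A. Krause, and J. W. Burdick, "Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization," *J. Mach. Learn. Res.*, vol. 15, 2014.
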